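# Multi-Modal Stable Marriage: Hardness for Lists of Length Three and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-modal Stable Marriage, each agent ranks its acceptable partners once in each of $\ell$ layers. Deciding whether some matching is stable in two given layers is NP-complete, as shown by Chen, Niedermeier, and Skowron for complete lists and by Miyazaki and Okamoto for lists of length at most four. We prove NP-completeness for lists of length three, which is best possible unless P = NP.

We then extend this result to a dichotomy. For every fixed number $\ell$ of layers, threshold $\alpha$, and bound $d$ on the number of acceptable partners of an agent, we determine the complexity of $\alpha$-layer global, pair, and individual stability. For complete lists, it follows that individual stability is NP-complete whenever $2\le\alpha<\ell$, which answers a question of Chen et al. Finally, for uniform preferences we strengthen their Graph Isomorphism-hardness result for individual stability to NP-completeness, for all fixed $\alpha$ and $\ell$ with $2\le\alpha\le\ell/2$.

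## 1 Introduction

Participants in a matching market often judge one another by several criteria, and the criteria may disagree. Chen, Niedermeier, and Skowron [3] model this by giving each agent of a Stable Marriage instance [7] one preference list in each of $\ell$ *layers*. For a threshold $\alpha\le \ell$, they propose three concepts of stability.

- *Global stability* asks for $\alpha$ layers in which the whole matching is stable.
- *Pair stability* asks that each unmatched pair fail to block in at least $\alpha$ layers.
- *Individual stability* asks that each unmatched pair contain an agent who prefers its current partner in at least $\alpha$ layers.

Their central hardness theorem states that global stability is NP-hard already for $\alpha=\ell=2$.

In many markets an agent accepts only a few partners, and their number interacts with $\alpha$ and $\ell$. Consider an agent $z$ with three acceptable partners $a,b,c$, each of whom accepts only $z$. Let the lists of $z$ in three layers be
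$$a\succ b\succ c,\qquad b\succ c\succ a,\qquad c\succ a\succ b .$$
Whichever partner $z$ receives, another one blocks with $z$ in two layers. So for $\alpha=2$ no matching is stable in any of the three senses. Now add an arbitrary fourth layer and give $z$ its first choice in that layer. This matching is individually stable for $\alpha=2$. We will see that with four layers and lists of length three such a matching always exists, whereas with three layers its existence is NP-complete to decide.

In this paper we locate the boundary between the easy and the hard cases for all values of the three parameters.

### 1.1 Related work

The closest earlier work is that of Miyazaki and Okamoto [14], who study matchings that are stable in all layers under the name *jointly stable matchings*. They prove NP-completeness for two layers and lists of length at most four. They also prove it for four layers when the lists have length at most three on one side and at most four on the other. If the lists on one side have length at most two, they give a linear-time algorithm. These results do not cover two layers with lists of length three on one side, nor any number of layers with lists of length three on both sides.

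Aziz et al. [1] show hardness of all-layers stability in a model of uncertain preferences. Gangam et al. [8] give polynomial-time algorithms when a constant number of agents change their lists between two layers. Bentert et al. [2] study layers of approval preferences.

Individual stability is a form of super-stability under pairwise preferences, which were studied by Farczadi et al. [5] and by Cseh and Juhos [4]. The latter prove that super-stability is NP-complete for acyclic pairwise preferences and at most four acceptable partners per agent [4, Theorem 9]. Their relations are not required to arise from a prescribed number of layers and a prescribed threshold. Our reduction in Section 4.3 shares two ideas with their paper: gadgets with three stable matchings, and a star with cyclic preferences that has none.

### 1.2 Our contributions

Our first result, Theorem 3.3, shows that two-layer stability is NP-complete when every agent has exactly three acceptable partners, the same three in both layers. Together with the algorithm of [14], this settles all-layers stability for every pair of bounds on the list lengths of the two sides. It is also the starting point for the following classification.

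**Theorem 1.1.** *Fix integers $1\le\alpha\le\ell$ and $d\ge1$. Consider instances with $\ell$ layers in which each agent has at most $d$ acceptable partners, the same in all layers. It is NP-complete to decide whether there is*

1. *an $\alpha$-layer globally stable matching, if $d\ge3$ and $\alpha\ge2$;*
2. *an $\alpha$-layer pair stable matching, if $d\ge3$ and $\alpha>\lceil\ell/d\rceil$;*
3. *an $\alpha$-layer individually stable matching, if $d=3$ and $\lceil\ell/3\rceil<\alpha\le2\ell/3$, or if $d\ge4$ and $\lceil\ell/d\rceil<\alpha<\ell$.*

*In all other cases, the respective problem is solvable in polynomial time.*

| Parameters | Global | Pair | Individual |
|---|---|---|---|
| $\alpha=1$ | always exists [3] | always exists [3] | always exists [3] |
| $d\le2$ | P (5.1) | P (5.1) | P (5.1) |
| $d\ge3$, $2\le\alpha\le\lceil\ell/d\rceil$ | NP-c (4.1) | always exists (5.2) | always exists (5.2) |
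| $d=3$, $\lceil\ell/3\rceil<\alpha\le2\ell/3$ | NP-c (4.1) | NP-c (4.2) | NP-c (4.2) |
| $d=3$, $\alpha>2\ell/3$, $\alpha\ge2$ | NP-c (4.1) | NP-c (4.1) | P (5.4) |
| $d\ge4$, $\lceil\ell/d\rceil<\alpha<\ell$ | NP-c (4.1) | NP-c (4.3) | NP-c (4.3) |
| $d\ge4$, $\alpha=\ell\ge2$ | NP-c [14], (4.1) | NP-c [14], (4.1) | P [3] |

*Table 1: The classification. Numbers in parentheses refer to statements in this paper.*

Sections 3 and 4 contain the hardness proofs, and Section 5 contains the algorithms. One of the algorithms decides super-stability for all acyclic pairwise preferences with at most three acceptable partners per agent. Hence the bound of four in [4, Theorem 9] is optimal unless P = NP.

We also obtain a full classification for complete lists (Corollary 5.5). It answers the first open question of [3], on individual stability above $\ell/2$. It also covers pair stability for $(\alpha,\ell)=(2,3)$, which the reductions of [3] do not reach.

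Section 6 treats *uniform* preferences, where in each layer all agents on one side share a complete list. Chen et al. show Graph Isomorphism-hardness of individual stability for $\alpha=\ell/2$ and unbounded $\ell$. We prove NP-completeness for all fixed $2\le\alpha\le\ell/2$. The other fixed values are tractable, using a theorem of Raßmann and Schweitzer [16]. For pair stability under uniform preferences our result is partial: we prove NP-completeness for $2\le\alpha\le\min\{\ell-2,3\ell/4\}$.

## 2 Definitions and Notation

We write $[k]=\{1,\dots,k\}$. An instance consists of a simple bipartite graph $G=(U\cup W,E)$ and, for each layer $i\in[\ell]$ and each agent $v\in U\cup W$, a linear order $\succ_v^{(i)}$ on the neighbors of $v$. The edges of $G$ are the acceptable pairs, so the maximum degree of $G$ is the maximum list length. The first agent in a list has *rank* 1. An instance has *complete lists* if $G$ is complete bipartite and $|U|=|W|$.

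### 2.1 The three concepts of stability

Let $M$ be a matching and let $e=\{v,v'\}\in E\setminus M$. Agent $v$ *rejects* $e$ in layer $i$ if $v$ is matched and $M(v)\succ_v^{(i)}v'$. If neither endpoint rejects $e$ in layer $i$, then $e$ *blocks* in layer $i$. The matching is *stable in layer $i$* if no edge blocks in that layer.

**Definition.** A matching $M$ is

- *$\alpha$-layer globally stable* if it is stable in at least $\alpha$ layers;
- *$\alpha$-layer pair stable* if each edge outside $M$ blocks in at most $\ell-\alpha$ layers;
- *$\alpha$-layer individually stable* if each edge outside $M$ has an endpoint that rejects it in at least $\alpha$ layers.

For complete lists these are the concepts of [3]. Both global and individual stability imply pair stability. For $\alpha=\ell$, global and pair stability coincide.

### 2.2 Computational problems

We write Globally Stable Marriage, Pair Stable Marriage, and Individually Stable Marriage for the problems of deciding whether a matching of the respective kind exists. All three are in NP. The next lemma transfers our hardness results to complete lists.

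**Lemma 2.1.** *For each of the three problems, an instance can be transformed in polynomial time into an equivalent instance with complete lists and the same $\alpha$ and $\ell$.*

*Proof.* Add isolated agents until $|U|=|W|$, and number the agents on each side. In every layer, append the non-neighbors of each agent to its list in increasing order.

Let $M'$ be a matching of the new instance and let $M=M'\cap E$. An agent rejects an edge of $E\setminus M$ in the same layers under $M'$ as under $M$. Hence, if $M'$ is a solution, so is $M$.

Conversely, let $M$ be a solution of the original instance. No edge of $E$ joins two unmatched agents. Extend $M$ to $M'$ by matching the $j$th unmatched agent of $U$ with the $j$th unmatched agent of $W$, for all $j$. Then $M'\cap E=M$, so it remains to consider a pair outside $E\cup M'$. If one of its agents is matched in $M$, that agent rejects it in all layers. Otherwise, it consists of the $j$th and the $k$th unmatched agents of the two sides with $j\ne k$, and the agent with the smaller index rejects it in all layers. ∎

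We use the following classical results on a single layer. They hold for incomplete lists as well.

**Fact 2.2.**

1. *A stable matching exists and can be found in polynomial time* [7].
2. *The set of edges that belong to some stable matching can be computed in polynomial time* [11, 12].
3. *If $M$ and $M'$ are stable and $e\in M'\setminus M$, then exactly one endpoint of $e$ prefers its partner in $M$ to its partner in $M'$* [12].

## 3 All-Layers Stability ($\alpha=\ell=2$)

Our reduction uses layers in which the two ends of every edge have opposite interests. In such a layer, stability amounts to a system of equations. Two systems of this kind will leave exactly three possibilities on a cycle of six agents, and this cycle will serve as a clause gadget.

Let $G$ be 3-regular. A layer is *balanced* if, for every edge, the ranks that its endpoints give each other sum to 4. An edge with ranks $(2,2)$ is a *middle edge* of the layer. Given a perfect matching $M$, let $\rho(v)$ be the rank of $M(v)$ in the list of $v$.

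**Lemma 3.1.** *A matching $M$ is stable in a balanced layer if and only if it is perfect and*
$$\rho(v)+\rho(v')=4\quad\text{for every middle edge }\{v,v'\}.\tag{1}$$

*Proof.* Let $M$ be stable. Each agent is ranked first by its third choice, so an unmatched agent would lie on a blocking edge. Thus $M$ is perfect. For a middle edge, the left-hand side of (1) is at most 4: either the edge is in $M$, or one of its endpoints has its first choice. On each edge of $M$, the two values of $\rho$ sum to exactly 4. Both $M$ and the set of middle edges are perfect matchings, so summing $\rho$ over all agents shows that (1) holds.

Conversely, let $M$ be perfect and satisfy (1). An edge outside $M$ with ranks 1 and 3 is rejected by the endpoint that ranks it third. At a middle edge outside $M$, both values of $\rho$ lie in $\{1,3\}$. By (1), one of them is 1, and that endpoint rejects the edge. ∎

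In Positive 1-in-3-SAT we are given clauses of three distinct variables each. We ask for a truth assignment that makes exactly one variable of each clause true, and we call such an assignment *exact*. The problem is NP-complete [9, problem LO4]. We need a colored variant.

**Lemma 3.2.** *Positive 1-in-3-SAT remains NP-hard if each variable occurs in at least two (possibly identical) clauses and the input includes a coloring of the variables with four colors such that every clause has three different colors.*

*Proof.* Give all original variables color 0. Replace each clause $\{x_1,x_2,x_3\}$ by $\{y_1,y_2,y_3\}$, where $y_j$ is a new variable of color $j$. For each $j\in[3]$, add the clauses $\{x_j,p_j,q_j\}$ and $\{y_j,p_j,q_j\}$. Here $p_j,q_j$ are new variables with the two colors in $[3]\setminus\{j\}$. These two clauses force $x_j=y_j$ and allow either common value. Finally, list every clause twice. ∎

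**Theorem 3.3.** *Globally Stable Marriage is NP-complete for $\alpha=\ell=2$, even if every agent has exactly three acceptable partners.*

*Proof.* We reduce from the problem of Lemma 3.2 and identify the four colors with the elements of $\{1,3\}^2$.

**The clause gadget.** A *hexagon* is a cycle $h_1h_2\cdots h_6$ with $h_1,h_3,h_5\in U$ and $h_2,h_4,h_6\in W$. Each $h_j$ also has one neighbor outside the hexagon, written $*$. The lists are as follows.

| Agent | Layer 1 | Layer 2 |
|---|---|---|
| $h_1$ | $h_6\succ h_2\succ *$ | $h_2\succ h_6\succ *$ |
| $h_2$ | $h_3\succ h_1\succ *$ | $*\succ h_3\succ h_1$ |
| $h_3$ | $*\succ h_4\succ h_2$ | $h_4\succ h_2\succ *$ |
| $h_4$ | $*\succ h_3\succ h_5$ | $*\succ h_5\succ h_3$ |
| $h_5$ | $h_4\succ h_6\succ *$ | $*\succ h_4\succ h_6$ |
| $h_6$ | $*\succ h_5\succ h_1$ | $h_5\succ h_1\succ *$ |

In both layers, the ranks on each edge of the hexagon sum to 4. The middle edges are $h_1h_2,h_3h_4,h_5h_6$ in layer 1 and $h_2h_3,h_4h_5,h_6h_1$ in layer 2.

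The pairs $(h_1,h_4)$, $(h_3,h_2)$, and $(h_5,h_6)$ are the *ports* of the hexagon. A port has *type* $(r_1,r_2)$ if its agent from $U$ gives $*$ rank $r_i$ in layer $i$. Its agent from $W$ then gives $*$ rank $4-r_i$. The three ports have types $(3,3)$, $(1,3)$, and $(3,1)$, respectively.

We may reverse all six lists in layer $i$. This replaces each rank $r$ in that layer by $4-r$. It preserves the rank sums, the middle edges, and equations (1), and it flips the $i$th coordinate of every type. Consequently, any three distinct elements of $\{1,3\}^2$ can be made the types of the three ports.

**Connecting the gadgets.** For each clause, take a hexagon whose port types are the colors of its variables, and assign to each variable the port of its color. Let $(u_1,w_1),\dots,(u_k,w_k)$ be the ports of a variable $x$. They lie in $k\ge2$ different hexagons. Add the edges $\{u_j,w_{j+1}\}$, with indices modulo $k$, and call them the *edges of $x$*.

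Every agent now has exactly one outside neighbor. All ports of a variable have the same type, so both layers are balanced. The construction takes polynomial time.

**Claim.** *A matching is stable in both layers if and only if it puts every hexagon in one of the following three states.*

| Matched outside | Matched inside | Ranks in layer 1 | Ranks in layer 2 |
|---|---|---|---|
| $h_1,h_4$ | $h_2h_3,\ h_5h_6$ | $3,1,3,1,2,2$ | $3,2,2,1,3,1$ |
| $h_3,h_2$ | $h_4h_5,\ h_6h_1$ | $1,3,1,3,1,3$ | $2,1,3,2,2,2$ |
| $h_5,h_6$ | $h_1h_2,\ h_3h_4$ | $2,2,2,2,3,1$ | $1,3,1,3,1,3$ |

*Proof of the claim.* The last two columns list $\rho(h_1),\dots,\rho(h_6)$ before any reversal. They show that each state satisfies (1) in both layers. By Lemma 3.1, this proves the "if" direction.

Now let $M$ be stable in both layers, and hence perfect. Each edge $h_jh_{j+1}$ is a middle edge of one layer. By (1), the partner of $h_j$ therefore determines the partner of $h_{j+1}$. So the partner of $h_1$ determines all six partners. Each of the three possible partners of $h_1$ occurs in one of the listed states, so there is no further state. ◇

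We show that an exact assignment exists if and only if some matching is stable in both layers.

($\Rightarrow$) Take the edges of all true variables. In each hexagon they cover the two agents of exactly one port. Add the two inside edges of the corresponding state. By the claim, the resulting matching is stable in both layers.

($\Leftarrow$) Let $M$ be stable in both layers. By the claim, either both agents of a port are matched outside or neither is. Following the cyclic order of the ports of a variable, we see that $M$ contains all of its edges or none. Set the variable to true in the first case. Exactly one port of each hexagon is matched outside, so this assignment is exact. ∎

## 4 NP-Hardness for General $\alpha$ and $\ell$

### 4.1 Global stability, and pair stability with a high threshold

We first extend Theorem 3.3 by copying layers. The argument adapts the padding in [3, Section 5] so that the lists stay short.

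**Proposition 4.1.** *Fix $2\le\alpha\le\ell$. For lists of length at most three, Globally Stable Marriage is NP-complete. If $2\alpha\ge\ell+2$, then so is Pair Stable Marriage.*

*Proof.* Let $P_1,P_2$ be the layers of an instance from Theorem 3.3.

For global stability, use $P_1$ in layer 1 and $P_2$ in all other layers. For each layer $i>\alpha$, add a separate 4-cycle with perfect matchings $N_i$ and $N_i'$. Partners in $N_i$ rank each other first in layer $i$. Partners in $N'_i$ rank each other first in all other layers.

A matching that is stable in layer $i>\alpha$ contains $N_i$ and is therefore stable in no other layer. As $\alpha\ge2$, an $\alpha$-layer globally stable matching must be stable in layers $1,\dots,\alpha$. Its restriction to the original agents is thus stable in $P_1$ and $P_2$. Conversely, adding all $N_i'$ to a matching stable in $P_1$ and $P_2$ gives a matching stable in layers $1,\dots,\alpha$.

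For pair stability, use $\ell-\alpha+1$ copies of $P_1$ and $\alpha-1\ge\ell-\alpha+1$ copies of $P_2$. An edge blocks in more than $\ell-\alpha$ layers if and only if it blocks in $P_1$ or in $P_2$. ∎

### 4.2 Pair and individual stability with lists of length three

For intermediate thresholds, the star from the introduction can serve as a clause gadget. At least one of its leaves must obtain a better partner elsewhere. We connect the stars so that a counting argument turns "at least one" into "exactly one".

**Theorem 4.2.** *Fix $\alpha,\ell$ with $\lceil\ell/3\rceil<\alpha\le2\ell/3$. Then Pair Stable Marriage and Individually Stable Marriage are NP-complete, even if every agent has exactly three acceptable partners.*

*Proof.* We reduce from Positive 1-in-3-SAT.

**The graph.** A *claw* consists of a center $z$ adjacent to three leaves $n_0,n_1,n_2$, indexed modulo 3. Its *port* $j$ has *entry* $n_j$ and *exit* $n_{j+2}$. For each clause $C=\{x_0,x_1,x_2\}$, create a claw $A_C$ with center in $U$ and a claw $A'_C$ with center in $W$. In both claws, assign port $j$ to $x_j$.

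Suppose that variable $x$ occurs in $C_1,\dots,C_k$. Arrange its ports cyclically, in the order of the claws $A_{C_1},A'_{C_1},\dots,A_{C_k},A'_{C_k}$. Join the exit of each port to the entry of the next one by an edge, called a *link of $x$*. This edge is the *out-link* of the exit and the *in-link* of the entry. Each leaf has one in-link and one out-link, and the graph is bipartite.

No two links are parallel. Indeed, the out-link of leaf $n_j$ of $A_C$ leads to leaf $n_{j+1}$ of $A'_C$. The other links at these two leaves belong to the distinct variables $x_j$ and $x_{j+2}$.

**Preference lists.** In every layer, a leaf ranks its in-link first, its center second, and its out-link third. In layer $i$, a center has the list $n_i\succ n_{i+1}\succ n_{i+2}$. Thus it prefers $n_{j+1}$ to $n_j$ in at most $\lceil\ell/3\rceil\le\alpha-1$ layers. It prefers $n_j$ to $n_{j+1}$ in at least $\lfloor2\ell/3\rfloor\ge\alpha$ layers.

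Since individual stability implies pair stability, the next two implications prove the theorem.

**An exact assignment yields an individually stable matching.** Take all links of true variables. In a claw whose true variable has port $j$, these links cover $n_j$ and $n_{j+2}$, and we match $z$ with $n_{j+1}$. The result is a perfect matching. Every unused link is rejected in all layers by the leaf that ranks it third. The edge $\{z,n_j\}$ is rejected by $n_j$ in all layers, and $\{z,n_{j+2}\}$ is rejected by $z$ in at least $\alpha$ layers.

**A pair stable matching yields an exact assignment.** Let $M$ be $\alpha$-layer pair stable. In every claw,
$$\text{if the in-link of $n_j$ is not in $M$, then $z$ is matched to $n_j$ or to $n_{j+2}$.}\tag{2}$$
Otherwise $n_j$ would never reject $\{z,n_j\}$, and $z$ would reject it in at most $\alpha-1$ layers.

No partner of $z$ satisfies the conclusion of (2) for all three values of $j$. So at least one leaf of each claw uses its in-link. If some leaf uses its out-link, then by (2) another leaf is matched to $z$. Hence at most one leaf of each claw uses its out-link.

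Every link in $M$ is an in-link of one claw and an out-link of another. Therefore each claw uses exactly one in-link and exactly one out-link. If $n_j$ uses its in-link, then (2) for $j+1$ and $j+2$ gives $M(z)=n_{j+1}$, so $n_{j+2}$ uses its out-link.

Thus, in each claw, $M$ contains both links of one port and no link of the other ports. It follows that $M$ contains all links of a variable or none. Setting the variables of the first kind to true gives an exact assignment. ∎

### 4.3 Pair and individual stability with longer lists

A fourth neighbor lets an agent test whether it has received one particular partner. We use such tests to compare gadgets with three stable matchings, which represent three colors. Cyclic stars of degree $d$ keep the agents inside their gadgets. They are the only reason for the condition $\alpha>\lceil\ell/d\rceil$, beyond $\alpha\ge2$.

**Theorem 4.3.** *Fix $d\ge4$ and $\alpha,\ell$ with $\lceil\ell/d\rceil<\alpha<\ell$. Then Pair Stable Marriage and Individually Stable Marriage are NP-complete for lists of length at most $d$.*

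*Proof.* The assumptions give $\alpha\ge2$ and $\ell\le d(\alpha-1)$. We reduce from 3-Coloring [9]. Let $H$ be a graph with vertex set $[p]$.

**Blocks.** For each vertex of $H$, create a *block* of agents $u_i\in U$ and $w_i\in W$, where $i\in\mathbb Z_{9p}$. Their *base lists* are
$$u_i\colon\ w_i\succ w_{i+1}\succ w_{i+2},\qquad w_i\colon\ u_{i-2}\succ u_{i-1}\succ u_i .$$
These lists are balanced, with middle edges $\{u_i,w_{i+1}\}$. For $c\in[3]$, let $M_c=\{\{u_i,w_{i+c-1}\}: i\in\mathbb Z_{9p}\}$. In $M_c$, each $u_i$ has a partner of rank $c$ and each $w_i$ has a partner of rank $4-c$.

By Lemma 3.1, the matchings $M_1,M_2,M_3$ are stable for the base lists, and there are no others. Indeed, if $\rho(u_i)=1$, then (1) gives $\rho(w_{i+1})=3$, and so $\rho(u_{i+1})=1$. Likewise, $\rho(u_i)=3$ gives $\rho(w_{i+1})=1$, and so $\rho(u_{i-1})=3$.

**Probes.** For each edge $\{g,h\}$ of $H$ with $g<h$ and each $c\in[3]$, add a *probe edge* from an agent of $U$ in block $g$ to an agent of $W$ in block $h$. Its endpoints are called *sensors*. The *critical partner* of each of these two sensors is its partner in $M_c$.

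Within a block, we choose the sensors of the different probes at distinct indices divisible by three. This is possible because a block meets fewer than $3p$ probes. No two sensors of one block are then adjacent.

Consider a sensor with base list $n_1\succ n_2\succ n_3$ and probe neighbor $f$. Its lists are:

- in layers $1,\dots,\alpha-1$, the list $n_1\succ n_2\succ n_3\succ f$;
- in layer $\alpha$, the same list with the critical partner moved to the end;
- in layers $\alpha+1,\dots,\ell$, the list $f\succ n_1\succ n_2\succ n_3$.

These lists have the following property.

**(P)** A sensor matched to its critical partner rejects its probe in exactly the layers $[\alpha-1]$. A sensor matched to another agent of its block rejects its probe in exactly the layers $[\alpha]$.

**Guards.** For each block agent $v$ that is not a sensor, add a *guard* $z$ with neighbors $q_0=v,q_1,\dots,q_{d-1}$, indexed modulo $d$. The agents $q_1,\dots,q_{d-1}$ are new and accept only $z$. In every layer, $v$ has its base list followed by $z$. In layer $i$, the guard has the list
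$$q_s\succ q_{s+1}\succ\dots\succ q_{s+d-1},\qquad\text{where } s=\left\lfloor\frac{i-1}{\alpha-1}\right\rfloor\in\{0,\dots,d-1\}.$$
We need two properties of these lists.

**(G1)** For each $j$, the guard prefers $q_j$ to $q_{j-1}$ in at most $\alpha-1$ layers, namely those with $s=j$.

**(G2)** In the first $\alpha$ layers we have $s\in\{0,1\}$, so the guard prefers $q_1$ to each of $q_2,\dots,q_{d-1}$.

The construction takes polynomial time, and all degrees are at most $d$. In every layer other than layer $\alpha$, the lists restricted to a block are the base lists.

**A 3-coloring yields an individually stable matching.** Use $M_c$ in the block of each vertex of color $c$, and match every guard with its agent $q_1$. An unused edge inside a block is rejected by one of its endpoints under the base lists. That endpoint rejects it in at least $\ell-1\ge\alpha$ layers. Since the coloring is proper, each probe has an endpoint that is not matched to its critical partner. By (P), this endpoint rejects the probe in $\alpha$ layers. An edge $\{z,q_0\}$ is rejected by $q_0$ in all layers. By (G2), the other unused edges at a guard are rejected by the guard in at least $\alpha$ layers.

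**A pair stable matching yields a 3-coloring.** Let $M$ be $\alpha$-layer pair stable.

First, every block agent $v$ that is not a sensor is matched inside its block. Suppose otherwise. Then each neighbor of its guard $z$ is unmatched or matched to $z$. If $z$ is unmatched, then $\{z,q_1\}$ blocks in all layers. If $M(z)=q_j$, then $q_{j-1}$ is unmatched, and by (G1) the edge $\{z,q_{j-1}\}$ blocks in more than $\ell-\alpha$ layers. Both cases are impossible.

Second, every sensor is matched. Its third base choice is not a sensor and therefore ranks it first in all layers.

Third, $M$ contains no probe. Otherwise, let $g$ be the smallest vertex whose block meets a probe in $M$. By the choice of $g$, every such probe meets block $g$ in an agent of $U$. So all agents of $W$ in block $g$ are matched inside the block. Their partners are all the agents of $U$ in the block, a contradiction.

Thus $M$ matches every block perfectly. An edge that blocks for the base lists would block in at least $\ell-1>\ell-\alpha$ layers. Hence each block is matched by some $M_c$, and we give its vertex color $c$. If two adjacent vertices had the same color $c$, then both sensors of the corresponding probe would have their critical partners. By (P), this probe would block in the $\ell-\alpha+1$ layers $\alpha,\dots,\ell$. So the coloring is proper. ∎

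## 5 The Tractable Cases

### 5.1 Very short lists and low thresholds

**Proposition 5.1.** *For fixed $\ell$ and lists of length at most two, all three problems are solvable in polynomial time.*

*Proof.* For global stability, try each of the constantly many sets of $\alpha$ layers. In each of the problems, the requirement on an edge $e$ then depends only on which of $e$ and its at most two adjacent edges belong to $M$. The components of $G$ are paths and cycles. Dynamic programming along each component finds a solution if one exists, where on a cycle we try all choices for two consecutive edges. ∎

The next proof combines two known arguments: the acyclicity of large supermajorities on few alternatives [10], and the use of linear extensions for acyclic preferences [4, Theorem 2].

**Proposition 5.2.** *If all lists have length at most $d$ and $\alpha\le\lceil\ell/d\rceil$, then an $\alpha$-layer individually stable, and hence pair stable, matching exists. It can be found in polynomial time.*

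*Proof.* We have $d(\alpha-1)<\ell$. For distinct neighbors $a,b$ of an agent $v$, draw an arc from $a$ to $b$ if $v$ prefers $b$ to $a$ in at most $\alpha-1$ layers. A directed cycle would have at most $d$ arcs, and every layer would disagree with one of them. This would give $\ell\le d(\alpha-1)$. So there is no cycle, and we can order the neighbors of $v$ so that all arcs lead from better to worse.

Let $M$ be stable for these linear orders. Each edge $\{v,v'\}\notin M$ has an endpoint, say $v$, that places $M(v)$ before $v'$. There is then no arc from $v'$ to $M(v)$, so $v$ rejects the edge in at least $\alpha$ layers. ∎

### 5.2 Individual stability with lists of length three

We solve a more general problem. Suppose that each agent $v$ has an acyclic relation $\rhd_v$ on its incident edges. In particular, $\rhd_v$ is asymmetric. If $e\rhd_v f$, we say that $e$ *dominates $f$ at $v$*. A matching $M$ is *super-stable* if every edge outside $M$ is dominated at one of its endpoints by an edge of $M$.

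The algorithm starts with an elimination phase in the style of [13, 3, 4]. We show that the surviving edges are linearly ordered at each agent, and that the remaining choices form an instance of 2-SAT. For earlier uses of 2-SAT in stable matching, see Feder [6].

**Theorem 5.3.** *For acyclic relations on a bipartite graph of maximum degree three, one can find a super-stable matching, or determine that none exists, in polynomial time.*

*Proof.* We maintain a set $F\subseteq E$ that contains every super-stable matching. Initially $F=E$. Let $F(v)$ be the set of edges of $F$ at $v$. An edge of $F(v)$ is a *top* of $v$ if no edge of $F(v)$ dominates it at $v$. It is a *bottom* of $v$ if all other edges of $F(v)$ dominate it at $v$.

**Phase 1.** Apply the following rule as long as possible. If $e=\{v,v'\}$ is a top of $v$, and $g\in F(v')\setminus\{e\}$ does not dominate $e$ at $v'$, then remove $g$ from $F$. The rule is safe: a matching $M\subseteq F$ with $g\in M$ does not contain $e$ and dominates it at neither endpoint.

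When the rule no longer applies, let $V'=\{v:F(v)\ne\emptyset\}$.

**Claim.** *Each $v\in V'$ has exactly one top $t(v)$ and exactly one bottom $b(v)$. An edge is the top of one endpoint if and only if it is the bottom of the other. Moreover, $\rhd_v$ is a linear order on $F(v)$.*

*Proof of the claim.* By acyclicity, each $v\in V'$ has at least one top and at most one bottom. Since the rule does not apply, a top $e=\{v,v'\}$ of $v$ is a bottom of $v'$. The map $(v,e)\mapsto(v',e)$ is thus an injection from the agent–top pairs into the agent–bottom pairs. There are at least $|V'|$ of the former and at most $|V'|$ of the latter. So both numbers equal $|V'|$ and the map is a bijection. This proves the first two statements.

Linearity is immediate if $|F(v)|\le2$. Otherwise $F(v)=\{t(v),e,b(v)\}$. The edge $e$ is not a top, so some edge of $F(v)$ dominates it. By asymmetry this edge is $t(v)$. Both $t(v)$ and $e$ dominate $b(v)$. ◇

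Call an edge of $F$ *outer* if it is a top or a bottom of an endpoint, and *middle* otherwise. A middle edge is the second of three edges of $F$ at both its endpoints.

**Phase 2.** By the claim, $F$ defines a classical Stable Marriage instance $I$, and every super-stable matching is stable in $I$. Using Fact 2.2(2), remove from $F$ all middle edges that lie in no stable matching of $I$. This changes neither $V'$ nor any top or bottom.

**Phase 3.** Introduce a Boolean variable $x_e$ for each outer edge $e$, and impose the following constraints.

1. If $|F(v)|=1$, then $x_{t(v)}$ is true. If $|F(v)|=2$, then exactly one of $x_{t(v)},x_{b(v)}$ is true. If $|F(v)|=3$, then at most one of them is true.
2. For each middle edge $\{v,v'\}\in F$, we require $x_{t(v)}\leftrightarrow x_{b(v')}$ and $x_{b(v)}\leftrightarrow x_{t(v')}$.
3. For each $f=\{v,v'\}\in E\setminus F$, we require $\lambda(v,f)\vee\lambda(v',f)$, with $\lambda$ defined as follows.

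Since $v$ has degree at most three and $f\notin F$, the set $F(v)$ consists of at most two edges, all of them outer. Let $D=\{e\in F(v):e\rhd_v f\}$. Let $\lambda(v,f)$ be false if $D=\emptyset$, be $x_e$ if $D=\{e\}$, and be true if $|D|=2$. Under constraint 1, $\lambda(v,f)$ says exactly that an edge with a true variable dominates $f$ at $v$.

The constraints form a 2-SAT formula. We show that it is satisfiable if and only if a super-stable matching exists.

Let $M$ be super-stable, and let $x_e$ be true exactly when $e\in M$. For $v\in V'$, the edge $b(v)$ is the top of its other endpoint. So it is in $M$ or is dominated by an edge of $M$ at $v$. Hence $M$ covers $V'$, which gives constraint 1. Constraint 3 follows from super-stability.

For constraint 2, consider a middle edge in $F$. If it is in $M$, then all four variables are false. Otherwise, it lies in another stable matching of $I$. By Fact 2.2(3), one endpoint is matched by its top and the other by its bottom, as required.

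Conversely, take a satisfying assignment. Let $M$ consist of the true outer edges and of those middle edges $\{v,v'\}\in F$ for which $x_{t(v)}$ and $x_{b(v)}$ are both false. By constraint 2, this condition is the same at $v$ and at $v'$. By constraint 1, $M$ is a matching that covers $V'$.

An outer edge outside $M$ is dominated at the endpoint whose bottom it is. At a middle edge in $F\setminus M$, constraint 2 ensures that one endpoint is matched by its top, which dominates the edge. Edges outside $F$ are dominated by constraint 3. So $M$ is super-stable. All three phases take polynomial time. ∎

**Corollary 5.4.** *For lists of length at most three and $\alpha>2\ell/3$, Individually Stable Marriage is solvable in polynomial time.*

*Proof.* Let $\{v,a\}\rhd_v\{v,b\}$ if $v$ prefers $a$ to $b$ in at least $\alpha$ layers. Super-stability is then $\alpha$-layer individual stability. A cycle of $\rhd_v$ would have at most three arcs, and every layer would disagree with one of them. This is impossible, as $3(\ell-\alpha)<\ell$. So Theorem 5.3 applies. ∎

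### 5.3 The dichotomy

*Proof of Theorem 1.1.* Proposition 5.1 covers $d\le2$, so let $d\ge3$. For global stability, Fact 2.2(1) covers $\alpha=1$ and Proposition 4.1 covers $\alpha\ge2$. For the other two concepts, Proposition 5.2 covers $\alpha\le\lceil\ell/d\rceil$. Assume therefore that $\alpha>\lceil\ell/d\rceil$, and in particular $\alpha\ge2$.

If $2\alpha\ge\ell+2$, then pair stability is hard by Proposition 4.1. Otherwise $\ell\ge3$ and $\alpha\le(\ell+1)/2\le2\ell/3$. Then Theorem 4.2 applies for $d=3$, and Theorem 4.3 applies for $d\ge4$.

For individual stability and $d=3$, use Theorem 4.2 and Corollary 5.4. For $d\ge4$ and $\alpha<\ell$, use Theorem 4.3. For $\alpha=\ell$, Chen et al. [3, Section 4.1] solve the problem with complete lists in polynomial time, and Lemma 2.1 extends this to incomplete lists. ∎

**Corollary 5.5.** *Fix $1\le\alpha\le\ell$. For complete lists, Globally Stable Marriage and Pair Stable Marriage are NP-complete if $\alpha\ge2$, and Individually Stable Marriage is NP-complete if $2\le\alpha<\ell$. All other cases are solvable in polynomial time.*

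*Proof.* For hardness, apply Theorem 1.1 with $d=\max\{4,\ell\}$, and then Lemma 2.1. The tractable cases are due to [3]. ∎

## 6 A Special Case: Uniform Preferences

An instance with complete lists is *uniform* if, in each layer, all agents of $W$ share one order on $U$ and all agents of $U$ share one order on $W$. With complete lists, every pair stable matching $M$ is perfect. Its unmatched pairs are the pairs $\{u,M(u')\}$ with $u\ne u'$. Such a pair blocks exactly in the layers of $X\cap Y$, where
$$X=\{i: M(u')\succ^{(i)}M(u)\},\qquad Y=\{i:u\succ^{(i)}u'\}.\tag{3}$$

We encode a packing problem. Each item is a cyclically ranked group of agents in $U$, and each bin is a group of agents in $W$. The cyclic rankings prevent an item from being split between bins.

**Theorem 6.1.** *Fix $\alpha,\ell$ with $2\le\alpha\le\min\{\ell-2,3\ell/4\}$. For uniform preferences, Pair Stable Marriage is NP-complete. If $2\le\alpha\le\ell/2$, then so is Individually Stable Marriage.*

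*Proof.* Let $t=\ell-\alpha$ and $r=\min\{\ell,2t\}$. The assumptions give $r\ge t+2$ and $\ell\le4t$. Partition $[r]$ into $L_1,L_2$ and $[\ell]\setminus[r]$ into $L_3,L_4$, so that each of the four sets has at most $t$ elements. If $\alpha\le\ell/2$, then $r=\ell$ and $L_3=L_4=\emptyset$.

We are given positive integers $a_1,\dots,a_p,m,B$ in unary with $\sum_j a_j=mB$. We ask whether the numbers $a_j$ can be split into $m$ groups of sum $B$. This problem contains 3-Partition and is thus NP-hard [9]. After multiplying $B$ and all $a_j$ by $r$, we may assume that $a_j\ge r$ for all $j$.

**Orders on $U$.** *Item* $j$ consists of $a_j$ agents, numbered $1,\dots,a_j$, which are consecutive in every layer. The items appear in increasing order in $L_1\cup L_3$ and in decreasing order in $L_2\cup L_4$. In layer $i\in[r]$, the order inside item $j$ is
$$i\succ i+1\succ\dots\succ a_j\succ1\succ\dots\succ i-1 .$$
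The order inside an item is decreasing in $L_3$ and increasing in $L_4$.

**Orders on $W$.** Each of the $m$ *bins* consists of $B$ numbered agents, which are consecutive in every layer. The bins appear in increasing order in $L_1\cup L_2$ and in decreasing order in $L_3\cup L_4$. The order inside a bin is increasing in $L_1\cup L_4$ and decreasing in $L_2\cup L_3$.

**A pair stable matching yields a packing.** Suppose that an $\alpha$-layer pair stable matching $M$ sends the agents of some item to more than one bin. Then the item contains an agent $u$ with cyclic successor $u'$ such that $M(u')$ lies in an earlier bin than $M(u)$. In (3), the set $X$ is $[r]$, and $Y$ contains all but at most one element of $[r]$. So $\{u,M(u')\}$ blocks in at least $r-1>t$ layers, a contradiction. As $M$ is perfect, it therefore defines a packing.

**A packing yields a stable matching.** Match each item into its bin, so that agents of the item with smaller numbers receive partners with smaller numbers. Consider distinct $u,u'\in U$ and the sets in (3).

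*Case 1: $u$ and $u'$ belong to different items.* Then $Y$ is $L_1\cup L_3$ or $L_2\cup L_4$. The set $X$ is one of $L_1\cup L_2$, $L_3\cup L_4$, $L_1\cup L_4$, and $L_2\cup L_3$. In every combination, $X\cap Y$ is a single set $L_k$.

*Case 2: $u$ and $u'$ belong to the same item.* Then $X$ is $L_1\cup L_4$ or $L_2\cup L_3$. In the layers of $L_3\cup L_4$, the agents $u,u'$ are ordered in the same way as their partners, so the pair does not block there. Hence $X\cap Y$ is contained in $L_1$ or in $L_2$.

In both cases $|X\cap Y|\le t$, so the matching is $\alpha$-layer pair stable.

Now let $\alpha\le\ell/2$, so that $L_3=L_4=\emptyset$. In Case 1 we have $|Y|\le t$, so $M(u')$ rejects the pair in at least $\alpha$ layers. In Case 2 we have $|X|\le t$, so $u$ does. The matching is therefore $\alpha$-layer individually stable. Since individual stability implies pair stability, both statements follow. ∎

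The remaining thresholds for individual stability follow from known results. We combine the reduction to Tournament Isomorphism in [3] with the theorem of Raßmann and Schweitzer [16]: isomorphism of $n$-vertex tournaments whose out-neighborhoods have VC dimension at most $k$ can be decided in time $n^{O(k\log k)}$. See Neuen [15] for a stronger result.

**Proposition 6.2.** *For uniform preferences, fixed $\ell$, and $\alpha>\ell/2$, Individually Stable Marriage is solvable in polynomial time.*

*Proof.* On each side, write $x\to y$ if $x$ is ranked above $y$ in at least $\alpha$ layers. This relation is asymmetric. A perfect matching $M$ is $\alpha$-layer individually stable if and only if, for all distinct $u,u'\in U$, we have $u'\to u$ or $M(u)\to M(u')$. Applying this to both orders of $u,u'$ and using asymmetry, we see that it holds exactly when both relations are tournaments and $M$ is an isomorphism between them.

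Fix a set $S$ of $s$ agents on one side. The out-neighbors of an agent $x$ in $S$ are determined by the $\ell$ sets $\{y\in S:x\succ^{(i)}y\}$. Each of these sets has at most $s+1$ possible values. If $S$ is shattered, then $2^s\le(s+1)^\ell$. So the VC dimension is bounded in terms of $\ell$, and [16] applies. ∎

## 7 Open Problems and Conclusions

Two layers and three acceptable partners per agent suffice to make all-layers stability NP-complete. For fixed $\alpha$, $\ell$, and $d$, each of the three stability problems is either NP-complete or solvable in polynomial time, and the three boundaries are different. We leave the following questions open.

1. For uniform preferences and fixed $\ell$, how hard is pair stability when $\min\{\ell-2,3\ell/4\}<\alpha<\ell$ and $\alpha\ge2$? The smallest such case is $(\alpha,\ell)=(2,3)$.
2. Does Theorem 3.3 hold for planar graphs?
3. How does the classification of pair and individual stability change if the two sides have different bounds on their list lengths?
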